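# Minimax Estimation of Time-Varying Parameters in High Dimension With a Subquadratic Number of Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive laws with a matrix of learning rates use on the order of $N^2$ integrators to estimate $N$ parameters. This paper determines what can be guaranteed with $o(N^2)$ integrators as $N\to\infty$. The setting is a noise-free linear regression with an exogenous regressor. On the $k$th time window, the Gram matrix of the regressor has eigenvalues in $[\alpha_k,\beta_k]$ with $\alpha_k<\beta_k$, and a speed limit lets the parameter travel a distance $\delta_k>0$. We prove that the minimax error at the ends of the windows converges to the solution of
$$r_{k+1}=\frac{\beta_k-\alpha_k}{\beta_k+\alpha_k}\,r_k+\delta_k .$$
A sampled gradient law with $2N$ integrators attains this value. The lower bound covers every deterministic estimator whose state depends continuously on its inputs, with arbitrary gains and exact real arithmetic. It also covers deterministic estimators with $o(N^2)$ bits. For constant bounds with $\kappa=\beta/\alpha>1$, the minimax steady-state error tends to $(\kappa+1)\delta/2$. With $N(N+5)/2$ or more integrators it equals $(\kappa+1)\delta/(2\sqrt\kappa)$.

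## I. Introduction

When the parameters of a plant drift, an adaptive estimator can only guarantee that its error approaches a compact set. The size of that set and the speed of approach depend on the excitation of the regressor [2]. Many designs try to improve both by storing a matrix built from past regressors. Examples are least squares, filtered regressor methods [3], concurrent learning [4], and regressor extension [5].

Gaudio, Annaswamy, Lavretsky, and Bolender [1] follow this route for time-varying parameters. They adapt a learning rate matrix at a cost of $N(N+1)$ additional integrations, and prove exponential approach to a compact set under finite and persistent excitation. They compare algorithms by counting integrations, and they name accelerated learning as a direction for further work. This raises the question of whether the matrix is needed. Momentum, high-order tuners [6], diagonal or low-rank learning rates, and short data stacks are all far cheaper.

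The closest earlier lower bounds are of three kinds.

The first kind restricts the form of the algorithm. Worst-case rates are known for the gradient flow [7] and for minimal-order linear methods [9]. For a minimizer that drifts by $\delta$ per step, Madden, Becker, and Dall'Anese [8] show that online gradient descent has tracking error $(\kappa+1)\delta/2$. Their lower bound for general first-order methods is $(\sqrt\kappa-1)\delta/2$, and they attain this order by repeatedly querying an old cost function.

The second kind counts bits, for a constant unknown. Dagan, Kur, and Shamir [10] show that finding an approximate null vector in one pass takes $\Omega(N^2)$ bits. Tradeoffs between memory and samples or queries appear in [11]–[13]. Such bounds do not apply to differential equations, since a single integrator can hold infinitely many bits.

The third kind counts continuous states but requires exact reproduction of a given estimate, as in the result of Alvarez [14] for ridge regression. It does not bound the error of a smaller estimator.

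This paper finds that error exactly in the high-dimensional limit. For a drifting parameter and a worst-case exogenous regressor, with two-sided excitation bounds on consecutive windows, we show the following.

1. No estimator with $o(N^2)$ integrators improves on a sampled gradient law, even by a constant factor. The excitation may be finite, intermittent, or persistent.
2. Under persistent excitation, a matrix learning rate reduces the steady-state error by exactly the factor $\sqrt\kappa$. Further memory gives no further reduction.

The main tool is a method of exciting all directions but one while the final state of the estimator is the same for a large set of omitted directions. It rests on a partition theorem of Gromov [15].

Section II collects the facts we quote, and Section III defines the problem. Section IV gives the two optimal update laws. Section V proves the main theorem, and Section VI concludes.

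## II. Preliminaries

We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_F$ for the Frobenius norm. For a symmetric matrix $M$, the matrix $M_+$ is obtained by replacing the negative eigenvalues by zero. The uniform probability on the unit sphere of $\mathbb R^N$ is $\sigma$. The letter $C$ denotes absolute constants, which may change from line to line. Lemmas are proved in the appendix.

We use five published facts.

**Fact 1** (Gromov [15], as stated in [16, Theorem 2.1]). Let $\mu$ be a measure on a ball in $\mathbb R^D$ whose density is bounded above and below by positive constants. Let $1\le d\le D$. Let $F$ map the convex bodies with nonempty interior in the ball to $\mathbb R^d$, continuously in the Hausdorff metric. For every $\tau>0$, the ball has a finite partition into convex bodies of equal measure on which $F$ takes a common value, each lying within distance $\tau$ of a $d$-dimensional affine subspace.

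**Fact 2** ([17]). A standard Gaussian vector conditioned on a convex body has covariance at most $I$.

**Fact 3** ([18]). A standard Gaussian vector $X$ conditioned on an event of probability $p$ can be coupled with a standard Gaussian vector $X'$ so that $\mathbb E\|X-X'\|^2\le2\log(1/p)$.

**Fact 4** ([19]). For $\ell\le N$, the least singular value of an $N\times\ell$ standard Gaussian matrix is at least $\sqrt N-\sqrt\ell-t$ with probability at least $1-e^{-t^2/2}$.

**Fact 5** ([20], [21]). Let $N\ge3$. A 1-Lipschitz function $g$ on the unit sphere has variance at most $1/(N-1)$, and $\mathbb Ee^{s(g-\mathbb Eg)}\le e^{Cs^2/N}$ for all real $s$. The sphere also contains a set $\mathcal N$ of at most $9^N$ points such that $\|M\|\le2\max_{w\in\mathcal N}|w^TMw|$ for all symmetric $M$.

**Definition 1.** A finite set $U$ of unit vectors is *spread* if $\int\operatorname{dist}(v,U)\,d\sigma(v)\le3/\sqrt N$.

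**Lemma 1.** For $N\ge3$, every Borel set of $\sigma$-measure at least $1/4$ contains a spread set.

Our regressors are assembled from pulses. Fix a smooth function $\chi$ with values in $\mathbb R^N$, compact support in $(0,1)$, and $\int\chi\chi^T=I$.

**Definition 2.** For $M\ge0$, the *pulse* with matrix $M$ on $[s,s+h]$ is $\phi(t)=h^{-1/2}M^{1/2}\chi((t-s)/h)$.

A pulse satisfies $\int\phi\phi^T=M$ and depends continuously on $M$ in the supremum norm.

## III. Estimators With a Limited Number of Integrators

An estimator measures a continuous regressor $\phi(t)\in\mathbb R^N$ and the output
$$y(t)=\theta^{*T}(t)\phi(t).\tag{1}$$
It produces an estimate $\theta(t)$, with error $\tilde\theta=\theta-\theta^*$.

**Definition 3.** An *estimator* has a state $z(t)\in\mathcal Z$ with prescribed $z(0)$, and satisfies
$$z(t)=\Phi_{s,t}\big(z(s),(\phi,y)|_{[s,t]}\big),\qquad\theta(t)=h\big(t,z(t),\phi(t),y(t)\big)$$
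for all $s<t$. The maps are deterministic and are defined for all states and all continuous inputs. The estimator has *size $d$* in either of two cases.

- It has *$d$ integrators*: $\mathcal Z=\mathbb R^d$, and each $\Phi_{s,t}(z,\cdot)$ is continuous in the supremum norm.
- It has *$d$ bits*: $|\mathcal Z|\le2^d$, and each $\Phi_{s,t}(z,\cdot)$ is Borel.

The first case includes every forward complete system $\dot z=f(t,z,\phi,y)$ with $f$ continuous and locally Lipschitz in $z$. Continuous resets at prescribed times are allowed, and no bound is placed on gains or precision. The second case allows arbitrary switching logic. Unused states can be added, so we may always assume $d\ge N$.

**Remark 1.** Consider the dynamic error model $\dot e=Ae+B\tilde\theta^T\phi$ of [1], with $e\in\mathbb R^{n_e}$, a given $e(0)$, and exogenous $\phi$. It can be written as $\dot e=Ae+B(\theta^T\phi-y)$. Close the loop with an adaptive law that has $d$ integrators and reads $(e,\phi)$. If the closed loop is locally Lipschitz and forward complete, it is an estimator with $d+n_e$ integrators, so our lower bounds apply to it.

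### A. Problem Formulation

Fix times $0=t_0<t_1<\cdots$ tending to infinity, and numbers $0\le\alpha_k<\beta_k$, $\delta_k>0$, and $r_0>0$. The designer knows all of them.

**Assumption 1** (Excitation). For all $k\ge0$,
$$\alpha_kI\le\Omega_k:=\int_{t_k}^{t_{k+1}}\phi\phi^T\,dt\le\beta_kI .$$

**Assumption 2** (Parameter variation). The parameter $\theta^*$ is absolutely continuous and $\|\theta^*(0)\|\le r_0$. Almost everywhere on $[t_k,t_{k+1}]$,
$$\|\dot\theta^*\|\le\nu_k:=\delta_k/(t_{k+1}-t_k).$$

A pair $(\phi,\theta^*)$ that satisfies both assumptions is *admissible*. Finite excitation corresponds to finitely many nonzero $\alpha_k$. In the *persistent case*,
$$t_k=kT,\qquad\alpha_k=\alpha>0,\qquad\beta_k=\beta,\qquad\delta_k=\delta,\qquad\kappa:=\beta/\alpha>1 .$$
Sliding windows are treated in Corollary 2.

We seek the minimax errors
$$E_k(d)=\inf\,\sup\|\tilde\theta(t_k)\|,\qquad E_\infty(d)=\inf\,\sup\,\limsup_{k\to\infty}\|\tilde\theta(t_k)\| .$$
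The infima are over estimators with $d$ integrators, and the suprema are over admissible pairs. The answer will be expressed through
$$q_k=\frac{\beta_k-\alpha_k}{\beta_k+\alpha_k},\qquad r_{k+1}=q_kr_k+\delta_k .\tag{2}$$

## IV. Update Laws With Scalar and Matrix Learning Rates

Both laws below start from zero and hold $\theta$ constant within each window. The first has a scalar learning rate and uses $2N$ integrators:
$$\dot g=\phi\,(y-\phi^T\theta),\qquad(\theta,g)\leftarrow\Big(\theta+\frac{2g}{\alpha_k+\beta_k},\,0\Big)\ \text{ at }t_{k+1}.\tag{3}$$
The second is windowed least squares, stated for the persistent case. It uses $N(N+5)/2$ integrators:
$$\dot\Omega=\phi\phi^T,\quad\dot b=\phi y,\qquad(\theta,\Omega,b)\leftarrow(\Omega^{-1}b,\,0,\,0)\ \text{ at }t_{k+1}.\tag{4}$$
To define (4) continuously on all inputs, we raise any eigenvalues of $\Omega$ below $\alpha$ to $\alpha$ before inverting.

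**Lemma 2.** For every admissible pair:

1. The law (3) gives $\|\tilde\theta(t_k)\|\le r_k$ for all $k\geq 0$.
2. In the persistent case, the law (4) gives $\|\tilde\theta(t_k)\|\le\frac{\kappa+1}{2\sqrt\kappa}\,\delta$ for all $k\ge1$.

Both laws are classical. Part 1 is the bound of [8, Theorem 3.1], extended to drift inside a window. Part 2 rests on the Kantorovich inequality, and it cannot be improved.

**Lemma 3.** Let $N\ge2$. In the persistent case, every deterministic causal estimator, whatever its memory, satisfies
$$\sup\,\limsup_{k\to\infty}\|\tilde\theta(t_k)\|\ge\frac{\kappa+1}{2\sqrt\kappa}\,\delta .$$

## V. Minimax Analysis

### A. Concealment of the Unexcited Direction

Let $\mathcal H=\{H=H^T:0\le H\le I\}$, $\ell=\lfloor N/2\rfloor$, and $n=N-\ell$. A *uniform projection* is the orthogonal projection onto a uniformly random $n$-dimensional subspace of $\mathbb R^N$. A map on $\mathcal H$ has *size $d$* if it is continuous into $\mathbb R^d$, or Borel into a set of at most $2^d$ points. Throughout this subsection,
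$$N\le d\le\varepsilon^{11}N^2,\qquad0<\varepsilon\le1/4 .\tag{5}$$
In particular $N\ge\varepsilon^{-11}$.

The first lemma produces a random matrix that nearly vanishes on a random subspace, although a given map of size $d$ reveals nothing about that subspace.

**Lemma 4.** Let $f$ have size $d$. There are jointly distributed $H\in\mathcal H$ and uniform projections $\Pi,\Pi'$ such that $f(H)$ takes finitely many values and

1. $H=\mathbb E[\Pi\mid H]$,
2. $\Pi'$ is independent of $f(H)$,
3. $\mathbb E\operatorname{Tr}[H(I-\Pi')]\le Cd/N$.

Property 1 prevents $H$ from losing excitation in other directions. By using several such matrices in succession, we can excite a whole hyperplane evenly.

**Lemma 5.** Let $J=\lceil\varepsilon^{-2}\rceil$. Consider a recursion $Z_j=f_j(Z_{j-1},H_j)$, $1\le j\le J$, where $Z_0$ is given and every $f_j(z,\cdot)$ has size $d$. There are a state $z^\circ$ and a spread set $V$ with the following property. For each $u\in V$, some $H_1,\dots,H_J\in\mathcal H$ give $Z_J=z^\circ$ and satisfy
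$$\Big\|\frac2J\sum_{j=1}^JH_j-(I-uu^T)\Big\|\le C\varepsilon,\qquad\sum_{j=1}^Ju^TH_ju\le C\varepsilon^7 .\tag{6}$$

The idea that a null vector is hard to extract with subquadratic memory is due to [10]. Lemma 5 adds real-valued states, a nearly prescribed Gram matrix, and a single final state for a spread set of null vectors. The last property lets us repeat the construction indefinitely.

### B. The Minimax Error

**Theorem 1.** There is an absolute constant $C_0$ such that the following hold under Assumptions 1 and 2.

**A)** Take any estimator of size $d\ge N$, any $\varepsilon\ge(d/N^2)^{1/11}$, and $1\le K\le\infty$. Suppose that
$$C_0\varepsilon\le\min\{q_k,\ \delta_k/r_k\}\qquad\text{for all }k<K .\tag{7}$$
Then a single admissible pair gives $\|\tilde\theta(t_k)\|\ge\rho_k$ for all finite $k\le K$, where
$$\rho_0=r_0,\qquad\rho_{k+1}=(q_k-C_0\varepsilon)\rho_k+\delta_k .$$

**B)** Fix the data of Section III-A, and let $N\to\infty$ with $2N\le d=o(N^2)$. Then $E_k(d)\to r_k$ for every $k$.

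**C)** In the persistent case,
$$E_\infty(d)\to\frac{\kappa+1}{2}\,\delta\qquad\text{as }N\to\infty\text{ with }2N\le d=o(N^2),$$
$$E_\infty(d)=\frac{\kappa+1}{2\sqrt\kappa}\,\delta\qquad\text{for all }N\ge2,\ d\ge N(N+5)/2 .$$

*Proof.* We prove A) by maintaining many histories that the estimator cannot tell apart, in the manner of a resisting oracle [22]. We will have $C_0\ge4$, so that (7) implies (5). Note that $0<\rho_k\le r_k$. Put $R=\varepsilon^{-1}\sup_{k\le K}r_k$, which may be infinite.

*Step 1: The induction hypothesis.* For each $k$ we construct a state $z_k$, a center $c_k$ with $\|c_k\|\le R$, and a spread set $U_k$. For each $u\in U_k$ we construct an admissible history on $[0,t_k]$ with $\phi(t_k)=0$ and
$$z(t_k)=z_k,\qquad\theta^*(t_k)=c_k+\rho_ku,\qquad u^T(\theta(t_k)-c_k)\le0 .\tag{8}$$
The estimate $\theta(t_k)=h(t_k,z_k,0,0)$ is common to these histories, and (8) implies $\|\tilde\theta(t_k)\|\ge\rho_k$. Each history at level $k+1$ will extend one at level $k$.

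For $k=0$, take $c_0=0$ and use Lemma 1 to choose $U_0$ in the hemisphere required by (8).

Now suppose that level $k$ is constructed. Write
$$\rho=\rho_k,\qquad a=(\alpha_k+\beta_k)/2,\qquad p=q_k-C_1\varepsilon,$$
where the absolute constant $C_1\le C_0$ is fixed in Step 4. By (7), $0\le p<1$.

The next window consists of $J+2$ *moves* alternating with $J+1$ pulses. During a move, $\phi=0$ and $\theta^*$ travels along a segment. During a pulse, $\theta^*$ rests. The durations are set in Step 5 and depend on none of the choices below.

If $\theta^*$ rests in $c+\ker M$ during a pulse with matrix $M$, then $y=c^T\phi$. The input to the estimator then depends only on $M$ and $c$.

*Step 2: The concealed pulses.* Let the $j$th pulse, $j\le J$, have matrix
$$M_j=\frac{2a}{J}(H_j-\varepsilon I)_+$$
and output $y=c_k^T\phi$. The states at the ends of these pulses obey a recursion of the form in Lemma 5, with $Z_0=z_k$. Let $z^\circ$ and $V$ be given by that lemma.

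For $\hat u\in V$, take the matrices $H_j$ in (6) and let $P_j$ project onto $\ker M_j$. This kernel is spanned by the eigenvectors of $H_j$ with eigenvalues at most $\varepsilon$. Hence
$$\|\hat u-P_j\hat u\|\le(\hat u^TH_j\hat u/\varepsilon)^{1/2}\le C\varepsilon^3 .\tag{9}$$
If $\theta^*$ rests at $c_k+\rho P_j\hat u$ during pulse $j$, the estimator reaches $z^\circ$ whichever $\hat u\in V$ is used.

*Step 3: The common pulse.* For unit vectors $u'$ and $\xi$, put
$$v=pu'+\sqrt{1-p^2}\,\xi,\qquad G(u',\xi)=\operatorname{dist}(v,U_k)+\operatorname{dist}(v,V)+|\xi^Tu'| .$$
Let $u'$ and $\xi$ be independent and uniform. Then $v/\|v\|$ is uniform, $\big|\|v\|-1\big|\le|\xi^Tu'|$, and $\mathbb E|\xi^Tu'|\le N^{-1/2}$. Since $U_k$ and $V$ are spread, $\mathbb EG\le9/\sqrt N$.

We can therefore fix $\xi$ with $\xi^Tc_k\le0$ and $\int G(u',\xi)\,d\sigma(u')\le18/\sqrt N$. By Markov's inequality and $N\ge\varepsilon^{-11}$, the set
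$$W=\{u':G(u',\xi)\le\varepsilon\}$$
has measure at least $1-18\varepsilon^{9/2}\ge3/4$.

Put $\hat c=c_k+\rho\sqrt{1-p^2}\,\xi$, and let $c_{k+1}$ be the nearest point to $\hat c$ of norm at most $R$. Since $\|\hat c\|^2\le R^2+\rho^2$,
$$\|c_{k+1}-\hat c\|\le\rho^2/(2R)\le\varepsilon\rho .\tag{10}$$

For $u'\in W$, choose $u\in U_k$ and $\hat u\in V$ within distance $\varepsilon$ of $v$. Extend the history of $u$ as follows.

1. Apply the $J$ pulses of Step 2 for $\hat u$.
2. Move $\theta^*$ to $\theta^\circ=\hat c+\rho p(I-\xi\xi^T)u'$ and apply the pulse with matrix $a\xi\xi^T$.
3. Move $\theta^*$ to $c_{k+1}+\rho_{k+1}u'$.

The last pulse has output $y=\hat c^T\phi$, which does not depend on $u'$. All extended histories therefore end in one state $z_{k+1}$. The last condition of (8) restricts $u'$ to a hemisphere, and this hemisphere meets $W$ in measure at least $1/4$. By Lemma 1, the intersection contains a spread set $U_{k+1}$.

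*Step 4: Excitation.* The Gram matrix of the window is $\Omega_k=\sum_jM_j+a\xi\xi^T$. For unit vectors,
$$\|\xi\xi^T-\hat u\hat u^T\|=\operatorname{dist}(\hat u,\mathbb R\xi),$$
and this distance is at most $p+\varepsilon$. Also $\|(H_j-\varepsilon I)_+-H_j\|\le\varepsilon$. By (6),
$$\|\Omega_k/a-I\|\le p+(C+3)\varepsilon .$$
With $C_1=C+3$, the right side is $q_k$. Since $a(1-q_k)=\alpha_k$ and $a(1+q_k)=\beta_k$, Assumption 1 holds.

*Step 5: Parameter speed.* We have $\|u-\hat u\|\le2\varepsilon$ and $\|\theta^\circ-c_k-\rho v\|\le\varepsilon\rho$. With (9) and (10), these give the following bounds on the lengths of the moves.

| Move | Length at most |
|---|---|
| To the first resting point | $(2\varepsilon+C\varepsilon^3)\rho$ |
| Each of the next $J-1$ | $2C\varepsilon^3\rho$ |
| To $\theta^\circ$ | $(2\varepsilon+C\varepsilon^3)\rho$ |
| To the endpoint | $\lvert\rho_{k+1}-p\rho\rvert+2\varepsilon\rho$ |

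Since $J\le2\varepsilon^{-2}$, the bounds add up to at most $|\rho_{k+1}-p\rho|+C_2\varepsilon\rho$ for an absolute constant $C_2$. Set $C_0=C_1+C_2+1$. By (7),
$$\rho_{k+1}-p\rho=\delta_k-(C_2+1)\varepsilon\rho\ge0,$$
so the total is at most $\delta_k-\varepsilon\rho$.

Give each move the time needed to cover its bound at speed $\nu_k$. Divide a further time $\varepsilon\rho/\nu_k$ equally among the pulses, and leave any remaining time idle at the end. This schedule fits in the window and is the same for all histories. Thus Assumption 2 holds, and the induction is complete.

*Step 6: A single trajectory.* If $K<\infty$, take any history at level $K$ and continue it with constant $\theta^*$ and pulses with matrices $\beta_kI$. If $K=\infty$, the histories form a forest with finite nonempty levels, and König's lemma gives an infinite branch. This proves A).

For later use, note that the construction also gives
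$$\|\theta^*(t)\|\le3R,\qquad\phi=0\ \text{ outside the initial fraction }C_0\varepsilon r_k/\delta_k\text{ of window }k<K .\tag{11}$$

For B), take $\varepsilon=(d/N^2)^{1/11}\to0$ and a finite $K>k$. Condition (7) holds for large $N$, and $\rho_k\to r_k$. Lemma 2-1) gives the matching upper bound.

For C), write $q=(\kappa-1)/(\kappa+1)$, so that $1/(1-q)=(\kappa+1)/2$. In the lower bound we may decrease $r_0$, so assume $r_0\le\delta$. Then $r_k\le\delta/(1-q)$ for all $k$, and (7) holds with $K=\infty$ once $C_0\varepsilon\le\min\{q,1-q\}$. For $d\ge2N$, part A) and Lemma 2-1) then give
$$\frac{\delta}{1-q+C_0\varepsilon}\le E_\infty(d)\le\frac{\delta}{1-q}.\tag{12}$$
Letting $\varepsilon\to0$ proves the first claim. The second follows from Lemmas 2-2) and 3. ∎

**Remark 2.** By (12), any fixed percentage improvement on the steady-state error of (3) requires $d\ge cN^2$, where $c>0$ depends only on $\kappa$ and the percentage. The law (4) shows that this order is sufficient. Under finite excitation, part B) says that an exciting window multiplies the worst-case error of a subquadratic estimator by at least $q_k-o(1)$, however small the fixed positive drift is.

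The next result concerns acceleration. It shows that a subquadratic estimator with a dimension-free tolerance to drift cannot contract faster than (3).

**Corollary 1.** In the persistent case, fix $\alpha,\beta,T,r_0$. Suppose that estimators of size $o(N^2)$ guarantee
$$\|\tilde\theta(t_k)\|\le M\bar q^{\,k}r_0+L\delta$$
for all $k$, all $\delta>0$, and all admissible pairs, with positive constants $M,\bar q,L$ independent of $N$ and $\delta$. Then $\bar q\ge(\kappa-1)/(\kappa+1)$.

*Proof.* Fix $k$ and $\delta$, and let $N\to\infty$ in Theorem 1-A). This gives $M\bar q^{\,k}r_0+L\delta\ge r_k\ge q^kr_0$. Let $\delta\to0$, take $k$th roots, and let $k\to\infty$. ∎

In [1], excitation is imposed on sliding windows and the parameter is bounded. The lower bound survives both requirements, with a loss of about a factor of two.

**Corollary 2.** Let $\kappa=\beta/\alpha>2$ and $0<\eta<1$. There is $c=c(\kappa,\eta)>0$ with the following property. For all $T,\nu>0$ and every estimator of size $d$ with $N\le d\le cN^2$, there is a pair with bounded $\phi$, $\|\dot\theta^*\|\le\nu$, and $\|\theta^*\|\le T\nu/c$, such that
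$$\alpha I\le\int_t^{t+T}\phi\phi^T\,ds\le\beta I\quad\text{for all }t\ge0,\qquad\limsup_{t\to\infty}\|\tilde\theta(t)\|\ge(1-\eta)\frac{\kappa+2}{4}\,T\nu .$$

*Proof.* Put $\tau=\eta/4$. Apply Theorem 1-A) with $K=\infty$, windows of length $(1-\tau)T$, excitation bounds $(\alpha,\beta/2)$, and $r_0=\delta=(1-\tau)T\nu$. Here $1/(1-q)=(\kappa+2)/4$. Choose $\varepsilon$ by $C_0\varepsilon=\tau q(1-q)$, and take $c\le\varepsilon^{11}$.

By (11), $\theta^*$ obeys the stated bound when $c$ is small enough, and all the excitation of a window occurs in its first $\tau T$ time units. Every interval of length $T$ contains one of these bursts and meets at most two. This gives the sliding bounds. Since $\rho_k\ge\delta$, the pulse lengths are bounded below, so $\phi$ is bounded. Finally,
$$\lim_k\rho_k\ge\frac{\delta}{(1-q)(1+\tau)}\ge(1-\eta)\frac{\kappa+2}{4}\,T\nu .\qquad∎$$

On this class, Lemma 2 and one further window of drift bound the limiting error over all $t$. The bounds are $\frac{\kappa+3}{2}T\nu$ for (3) and $\big(\frac{\kappa+1}{2\sqrt\kappa}+1\big)T\nu$ for (4).

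**Remark 3.** The lower bounds for small estimators have three restrictions.

- They need positive drift, because Step 2 moves the parameter slightly. Exactly constant parameters are not covered.
- They are asymptotic. Neither $C_0$ nor the exponent $1/11$ is optimized, and nothing is claimed for small $N$.
- The regressor is exogenous and chosen against the estimator, with no prescribed bound on its amplitude or bandwidth. Regressors with known structure, such as the state of a low-order plant, may allow smaller estimators.

## VI. Concluding Remarks

For a drifting parameter in high dimension, the scalar recursion (2) gives the best worst-case guarantee available with a subquadratic number of integrators, for any fixed sequence of excitation bounds $\alpha_k<\beta_k$. Under persistent excitation, the full benefit of additional memory is a factor $\sqrt\kappa$ in the steady-state error. Obtaining any fixed part of that benefit takes on the order of $N^2$ integrators, which is the order used in [1].

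Three questions remain open: the minimax error for $d=cN^2$ with $0<c<1/2$, the exact constant for sliding windows, and the case of zero drift with real-valued states.

## Appendix: Proofs of Lemmas

*Proof of Lemma 1.* Let $g$ be the distance to the given set. It vanishes with probability at least $1/4$, so Fact 5 gives
$$(\mathbb Eg)^2/4\le\operatorname{Var}g\le1/(N-1).$$
Hence $\mathbb Eg\le2.5/\sqrt N$. A finite subset that is $0.5/\sqrt N$-dense in the set is therefore spread. ∎

*Proof of Lemma 2.* Put $M(s)=\int_s^{t_{k+1}}\phi\phi^T\,dt$, so that $0\le M(s)\le\Omega_k$.

1) With $\gamma=2/(\alpha_k+\beta_k)$, Fubini's theorem gives
$$\tilde\theta(t_{k+1})=(I-\gamma\Omega_k)\tilde\theta(t_k)-\int_{t_k}^{t_{k+1}}(I-\gamma M(s))\,\dot\theta^*(s)\,ds .$$
Now use $\|I-\gamma\Omega_k\|\le q_k$ and $\|I-\gamma M(s)\|\le1$.

2) Write $\Omega=\Omega_k$ and $L(s)=\Omega-M(s)$. Then
$$\tilde\theta(t_{k+1})=-\int_{t_k}^{t_{k+1}}\Omega^{-1}L(s)\,\dot\theta^*(s)\,ds .$$
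Let $w=\Omega^{-1}Lv$ with $0\le L\le\Omega$. Since $L\Omega^{-1}L\le L$,
$$w^T\Omega w\le v^TLv=v^T\Omega w\le\|v\|\,\|\Omega w\| .$$
Since $(\Omega-\alpha I)(\beta I-\Omega)\ge0$,
$$(\alpha+\beta)\,w^T\Omega w\ge\|\Omega w\|^2+\alpha\beta\|w\|^2\ge2\sqrt{\alpha\beta}\,\|w\|\,\|\Omega w\| .$$
Together these give $\|\Omega^{-1}L\|\le(\kappa+1)/(2\sqrt\kappa)$. ∎

*Proof of Lemma 3.* Let $\cos\psi=(\kappa-1)/(\kappa+1)$, so that $\sin\psi=2\sqrt\kappa/(\kappa+1)$, and let $0<\delta'<\delta$. In a fixed plane, take vectors $x_0,x_1$ at angle $\psi$ with norms $\delta'\cot\psi$ and $\delta'/\sin\psi$. Then $\|x_1-x_0\|=\delta'$. Let $n_0,n_1$ be unit normals to $x_0,x_1$ in that plane, and let $P$ project onto the orthogonal complement of the plane. Read the indices of $x$ and $n$ modulo 2.

Set $\theta^*(t_k)=s_kx_k$ with $s_k=\min\{1,k\tau\}$. For small $\tau>0$, consecutive points are less than $\delta$ apart, so $\theta^*$ can rest briefly at both ends of each window. With $a=(\alpha+\beta)/2$, apply a pulse with matrix $a(n_kn_k^T+P)$ at the start of window $k$, and one with matrix $an_{k+1}n_{k+1}^T$ at its end.

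The eigenvalues of $\Omega_k$ belong to $\{a(1-\cos\psi),\,a,\,a(1+\cos\psi)\}\subset[\alpha,\beta]$, and $y\equiv0$. The admissible pairs $(\phi,\theta^*)$ and $(\phi,-\theta^*)$ thus produce the same estimates. One of them has $\limsup_k\|\tilde\theta(t_k)\|\ge\delta'/\sin\psi$. Let $\delta'\to\delta$. ∎

*Proof of Lemma 4.* For $X\in\mathbb R^{N\times\ell}$ of full rank, let $\Pi(X)$ project onto the orthogonal complement of its columns. We construct random matrices $X,X'$ with $\mathbb E\|X-X'\|_F^2\le4d$, and put $\Pi=\Pi(X)$ and $\Pi'=\Pi(X')$.

*Continuous $f$.* Let $\mu$ be the standard Gaussian measure on $\mathbb R^{N\times\ell}$, conditioned on a centered ball of probability at least $1/2$. For a convex body $S$ in the ball, define
$$H_S=\mathbb E_\mu[\Pi(X)\mid X\in S]\in\mathcal H .$$
If convex bodies converge in the Hausdorff metric to one with nonempty interior, the measure of the symmetric difference tends to zero. Since $\Pi(\cdot)$ is bounded, $S\mapsto f(H_S)$ is continuous. By (5), $d\le N\ell$, so Fact 1 applies to this map with $\tau=1$.

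Draw a cell $S$ of the resulting partition uniformly. Draw $X$ and $X'$ independently from $\mu$ conditioned on $S$, and set $H=H_S$. Both $X$ and $X'$ have law $\mu$, so $\Pi$ and $\Pi'$ are uniform. Property 1 holds by construction. Property 2 holds because $f(H)$ is constant.

Given $S$, the total variance of $X$ along the nearby affine subspace is at most $d$ by Fact 2. The total variance orthogonal to it is at most 1. Hence $\mathbb E\|X-X'\|_F^2\le2(d+1)\le4d$. By conditional independence,
$$\mathbb E\operatorname{Tr}[H(I-\Pi')]=\mathbb E\operatorname{Tr}[\Pi(I-\Pi')].\tag{13}$$

*Finite-valued $f$.* Let $X$ be standard Gaussian and $H=\Pi(X)$. Property 1 and (13) are immediate. For each value of $f(H)$, use Fact 3 to couple the conditional law of $X$ with a standard Gaussian $X'$. Then $X'$ is independent of $f(H)$, which gives property 2. Moreover, $\mathbb E\|X-X'\|_F^2$ is at most twice the entropy of $f(H)$, and so at most $2d$.

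*Property 3.* Let $s$ be the least singular value of $X'$. We have $I-\Pi'\le X'X'^T/s^2$ and $\Pi X'=\Pi(X'-X)$. Thus
$$\operatorname{Tr}[\Pi(I-\Pi')]\le\min\{\ell,\ \|X-X'\|_F^2/s^2\}.$$
In both cases, Fact 4 shows that $s<\sqrt N/8$ has probability at most $2e^{-N/128}$. So (13) is at most $256d/N+Ne^{-N/128}$. This is at most $Cd/N$ because $d\ge N$. ∎

*Proof of Lemma 5.* Generate triples $(H_j,\Pi_j,\Pi_j')$ in order. Given the past, draw the $j$th triple from the law that Lemma 4 provides for $f_j(Z_{j-1},\cdot)$, and put $Z_j=f_j(Z_{j-1},H_j)$. Draw $u\sim\sigma$ independently, and call the joint law $\mathbb P$.

The vector $Z=(Z_1,\dots,Z_J)$ takes finitely many values. Conditioning on $Z$ places a separate condition on each triple. Hence, given $Z$, the triples are independent, and each $\Pi_j'$ is uniform by Lemma 4-2).

*A change of measure.* Let $\lambda=\varepsilon^{-9}$, and define
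$$\Lambda(\Pi,u)=m^{-1}e^{-N\lambda\,u^T\Pi u},\qquad m=\mathbb E\,e^{-N\lambda\,u^T\Pi u},$$
where $\Pi$ is uniform in the expectation. By rotation invariance, $\Lambda$ averages to 1 in either argument when the other is fixed. Let $\mathbb Q$ have density $\prod_j\Lambda(\Pi_j',u)$ with respect to $\mathbb P$. The conditional independence above has two consequences.

- The pair $(Z,u)$ has the same law under $\mathbb Q$ as under $\mathbb P$. In particular, $u$ is uniform and independent of $Z$.
- The law of $(H_j,\Pi_j',u)$ under $\mathbb Q$ has density $\Lambda(\Pi_j',u)$ with respect to its law under $\mathbb P$.

*The direction $u$.* Under $\mathbb Q$, the variable $x=u^T\Pi_j'u$ has density proportional to
$$x^{n/2-1}e^{-N\lambda x}\,(1-x)_+^{\ell/2-1}.$$
This is a gamma density multiplied by a nonincreasing function. Its mean $\bar x$ is therefore at most $n/(2N\lambda)\le\varepsilon^9$.

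The law of $(H_j,\Pi_j')$ is the same under both measures, and by symmetry
$$\mathbb E_{\mathbb Q}[uu^T\mid H_j,\Pi_j']=\frac{\bar x}{n}\Pi_j'+\frac{1-\bar x}{\ell}(I-\Pi_j').$$
Using $\operatorname{Tr}[H_j\Pi_j']\le n$, Lemma 4-3), and (5), we obtain
$$\mathbb E_{\mathbb Q}\big[u^TH_ju-u^T\Pi_j'u\big]\le C\varepsilon^{11},\qquad\mathbb E_{\mathbb Q}\sum_ju^TH_ju\le C\varepsilon^7 .\tag{14}$$

*The directions orthogonal to $u$.* Fix $u$, a unit vector $w\perp u$, and a sign. For a uniform projection $\Pi$,
$$\mathbb E\exp\Big\{N\big[-\lambda\,u^T\Pi u\pm\varepsilon(w^T\Pi w-\tfrac12)\big]\Big\}\le m\,e^{CN\varepsilon^2}.\tag{15}$$
To see this, note that the left side is unchanged if $w$ is drawn uniformly from the unit sphere of $u^\perp$. Given $\Pi$, the function $w^T\Pi w$ is 2-Lipschitz, with mean $(n-u^T\Pi u)/(N-1)=\frac12+O(1/N)$. Fact 5 then gives (15).

The exponent in (15) is affine in $\Pi$. By Lemma 4-1) and Jensen's inequality, (15) also holds under $\mathbb P$ with $H_j$ in place of $\Pi$, conditionally on $u$ and the earlier triples. Put
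$$\bar H=\frac1J\sum_jH_j,\qquad P=I-uu^T,\qquad\Delta=\|P(\bar H-\tfrac12I)P\| .$$
Apply the conditional bound successively to each $j$, and sum over both signs and over the net of Fact 5 in $u^\perp$. This yields
$$\mathbb E_{\mathbb P}\Big[\exp\Big\{-N\lambda\sum_ju^TH_ju+\tfrac12NJ\varepsilon\Delta\Big\}\,\Big|\,u\Big]\le2\cdot9^N\,m^J\,e^{CNJ\varepsilon^2}.$$
Rewriting the expectation under $\mathbb Q$ cancels the factor $m^J$:
$$\mathbb E_{\mathbb Q}\Big[\exp\Big\{-N\lambda\sum_j(u^TH_ju-u^T\Pi_j'u)+\tfrac12NJ\varepsilon\Delta\Big\}\,\Big|\,u\Big]\le2\cdot9^Ne^{CNJ\varepsilon^2}.$$
Average over $u$, apply Jensen's inequality, take logarithms, and divide by $NJ$. By (14),
$$\tfrac12\varepsilon\,\mathbb E_{\mathbb Q}\Delta\le C\lambda\varepsilon^{11}+C\varepsilon^2+C/J\le C\varepsilon^2 .$$
Since $0\le\bar H\le I$, we have $\|\bar H-P\bar HP\|\le2(u^T\bar Hu)^{1/2}$. Using (14) once more,
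$$\mathbb E_{\mathbb Q}\|2\bar H-P\|\le C\varepsilon .\tag{16}$$

*Selection of the state.* By (14), (16), and Markov's inequality, both bounds in (6) hold with $\mathbb Q$-probability at least $1/2$, for a suitable absolute constant. Fix a value of $Z$ given which this probability is still at least $1/2$, and let $z^\circ$ be its last entry.

Given this value, $u$ is uniform. The set of $u$ for which (6) has positive conditional probability therefore has $\sigma$-measure at least $1/2$. Every such $u$ admits matrices $H_1,\dots,H_J$ that satisfy (6) and lead to $z^\circ$. Lemma 1 provides the spread subset $V$. ∎

## References

[1] J. E. Gaudio, A. M. Annaswamy, E. Lavretsky, and M. A. Bolender, "Parameter estimation in adaptive control of time-varying systems under a range of excitation conditions," arXiv:1911.03810, 2019.

[2] K. S. Narendra and A. M. Annaswamy, *Stable Adaptive Systems*. Dover, 2005.

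[3] G. Kreisselmeier, "Adaptive observers with exponential rate of convergence," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[4] G. Chowdhary, T. Yucelen, M. Mühlegg, and E. N. Johnson, "Concurrent learning adaptive control of linear systems with exponentially convergent bounds," *Int. J. Adapt. Control Signal Process.*, vol. 27, 2013.

[5] R. Ortega, S. Aranovskiy, A. Pyrkin, A. Astolfi, and A. Bobtsov, "New results on parameter estimation via dynamic regressor extension and mixing: Continuous and discrete-time cases," arXiv:1908.05125, 2019.

[6] A. S. Morse, "High-order parameter tuners for the adaptive control of linear and nonlinear systems," in *Systems, Models and Feedback: Theory and Applications*. Birkhäuser, 1992.

[7] Y. Chitour, P. Mason, and D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," arXiv:2006.02935, 2020.

[8] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400, 2020.

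[9] B. Van Scoy and G. Bianchin, "Temporal variabilities limit convergence rates in gradient-based online optimization," arXiv:2510.12512, 2025.

[10] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," arXiv:1902.03498, 2019.

[11] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," arXiv:1904.08544, 2019.

[12] OpenAI, "Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression," preprint, github.com/openai/math, 2026.

[13] M. Blanchard, "Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems," in *Proc. FOCS*, 2024.

[14] R. Jenkinson Alvarez, "Prediction is not a sufficient memory state," arXiv:2610.13881, 2026.

[15] M. Gromov, "Isoperimetry of waists and concentration of maps," *Geom. Funct. Anal.*, vol. 13, 2003.

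[16] A. Akopyan and R. Karasev, "Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures," arXiv:1808.07350, 2018.

[17] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[18] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[19] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I. North-Holland, 2001.

[20] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
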